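# Public Data Replaces Interaction in Locally Private Model Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally differentially private (LDP) training queries its users over many rounds, and removing this interaction can raise the sample complexity exponentially. We suppose that some public data is available and study two questions for arbitrary bounded losses, convex or not: *1. What property of a learning problem governs how well public and private data can be combined? 2. How much public data makes interaction unnecessary?*

For the first, we show that any accurate protocol, however interactive, yields a split of the loss into a part that can be measured privately and a part of small variance. For the second, we turn this split into a general simulation theorem. Take any distribution-free $\varepsilon$-LDP learner with $n$ users, and put $N=n\varepsilon^2$. Under a mild condition on the loss, about $N^{2/3}$ public samples make the learner non-interactive, and about $\sqrt N$ reduce it to $\log\log N$ rounds. The error is preserved up to a constant factor and an additive $O(N^{-1/2})$. The sample sizes carry a factor logarithmic in the number of hypotheses. For $r$ rounds the exponent is $2^r/(2^{r+1}-1)$, and it is optimal for every $r$. For agnostic binary classification, about $\sqrt N$ *unlabeled* public samples give a single round, even under distribution shift.

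## 1. Introduction

In the local model of differential privacy, each user randomizes their own record. Lowy et al. (2024) studied the *semi-LDP* model, which adds public samples. For mean estimation and stochastic convex optimization on the Euclidean ball, they proved that one of two naïve baselines is always rate-optimal: discard the private data, or privatize everything. They closed by asking which general property of a problem lets it benefit from public data, and what happens when that data is out-of-distribution. We take up both issues in the local model.

> **Question 1.** For an arbitrary loss, what determines the error achievable by fully interactive semi-LDP training?

**Contribution 1: A Characterization for Arbitrary Losses.** Let $m$ be the number of public samples, $n$ the number of private users, and $N=n\varepsilon^2$. We show that error $\alpha$ is achievable only if the loss *splits* into two parts. One part has a small factorization norm. The other has small variance on every nearly optimal hypothesis (Theorem 1). For $m\ge\sqrt N$ this condition is also sufficient, up to factors logarithmic in the number of hypotheses and in $1/\alpha$ (Corollary 3).

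Error is not the only resource. The semi-LDP optimizer of Lowy et al. uses one round per user, whereas deployed systems typically collect a single report. Without public data, one round can require exponentially many users, even for convex losses (Dagan and Feldman, 2020). To our knowledge, public data was known to avoid this only for particular models, such as large-margin halfspaces and generalized linear models with Gaussian-like features.

> **Question 2.** Can public data replace interaction for all learning problems? How much of it is needed?

**Contribution 2: The Exchange Rate Between Public Data and Rounds.** We prove that any protocol can be replaced by one with few rounds, in which each user sends one bit (Theorem 4). Table 1 gives the cost. No exponent in it can be lowered (Theorem 5 and the remark after Theorem 6). These budgets are far too small to learn from directly, since error $N^{-1/2}$ generally takes order $N$ public samples.

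| Problem | Rounds | Public samples |
|---|---|---|
| Any loss | $1$ | $N^{2/3}$ |
| Any loss | $2$ | $N^{4/7}$ |
| Any loss | $r$ | $N^{2^r/(2^{r+1}-1)}$ |
| Any loss | $\log_2\log N+O(1)$ | $N^{1/2}$ |
| Agnostic binary classification | $1$ | $N^{1/2}$, unlabeled |

*Table 1. Public samples that suffice to simulate any $n$-user LDP learner, and that are necessary in the worst case. Logarithmic factors are omitted, including the log-size or VC dimension of the class. Losses are assumed to have a neutral distribution (Section 1.2).*

### 1.1 Techniques and Challenges

**From protocols to structure:** We know nothing about the given protocol except that it is private and accurate. We run it on a reference distribution $\pi$, and the likelihoods of its transcript define a Hilbertian seminorm. If $P$ is close to $\pi$ in this seminorm, the protocol cannot tell them apart. So the optimal risk under $P$ cannot be much below that under $\pi$. Duality converts this fact into a privately measurable function that behaves like a tangent plane at the optimum. Local learnability thus supplies a substitute for convexity.

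**Algorithms:** This function depends on the unknown data distribution, and the family of candidates is too rich for uniform convergence. We find a good candidate by running multiplicative weights over the *hypotheses*, using only public data. Private users then estimate its mean, and fresh public samples estimate the remainder. Each round shrinks the set of plausible hypotheses, which shrinks the variance of the next remainder.

**Lower bounds:** We hide a chain of $r+1$ pointers in the data. Each is too faint for the public sample to detect, and a private round can read it only if the previous pointer is known.

### 1.2 Preliminaries and Notation

A *problem* is a loss $f:\mathcal H\times\mathcal X\to[0,1]$ with $\mathcal H$ and $\mathcal X$ finite. No bound depends on $|\mathcal X|$. Infinite problems are handled by rounding hypotheses to a sup-norm net and records to representatives. Write
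$$F_P(h)=\mathbb E_{x\sim P}f(h,x),\qquad F_P^*=\min_{h\in\mathcal H}F_P(h),\qquad \Delta_P(h)=F_P(h)-F_P^*.$$

We assume throughout that there is a **neutral distribution** $P_0$, under which all hypotheses have the same risk. Random labels are neutral for classification. A zero feature vector is neutral for linear models. A blank record with constant loss is neutral for any problem.

**Protocols.** Everyone sees the $m$ public samples and the server's coins. In each *round*, any set of the $n$ users send messages that depend on their own records, their own coins and earlier rounds. A user may speak in many rounds. The protocol is *$\varepsilon$-semi-LDP* if, for every value of the public samples and server coins, the transcript is $\varepsilon$-DP in each private record. When $m=0$ this is $\varepsilon$-LDP.

Unless stated otherwise, all records are i.i.d. from $P$. A protocol is *$\alpha$-accurate* if, for every $P$, its output satisfies $F_P(\hat h)\le F_P^*+\alpha$ with probability at least $3/4$.

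We use the standard product form of transcripts. Given the public samples and server coins, every possible transcript $z$, and every prefix of one, satisfies
$$\Pr(z\mid x_1,\dots,x_n)=\prod_i q_i(z\mid x_i),\qquad q_i(z\mid x)\le e^\varepsilon q_i(z\mid x').\tag{1}$$
Here $q_i$ is the probability of user $i$'s own messages. For continuous messages, read densities for probabilities.

Throughout, $\varepsilon\in(0,1]$, $\alpha\le 1/2$, and
$$N=n\varepsilon^2,\qquad L=1+\lceil\log_2(1/\alpha)\rceil,\qquad d=\ln\frac{16L|\mathcal H|}{\alpha},\qquad M=m+\sqrt{NL}.$$
The letters $c,C$ denote absolute constants, and $\widetilde O$ hides powers of $L$.

### 1.3 Roadmap

Section 2 gives the characterization. Section 3 gives the simulation theorem and its optimality. Section 4 treats unlabeled and shifted public data. Related work and all proofs are in the Appendix.

## 2. Optimal Locally Private Model Training with Public Data for Arbitrary Losses

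### 2.1 Every Accurate Protocol Splits the Loss

For $A:\mathcal H\times\mathcal X\to\mathbb R$, write $\|A\|\le\Gamma$ if there are a distribution $\mu$ on sign functions $s\in\{\pm1\}^{\mathcal X}$, offsets $b_h$ and coefficients $c_h(s)$ such that
$$A(h,x)=b_h+\mathbb E_{s\sim\mu}[c_h(s)s(x)],\qquad \mathbb E_{s\sim\mu}[c_h(s)^2]\le\Gamma^2\quad\text{for all }h.$$
This is a version of the $\gamma_2$ factorization norm. When it is small, one round of randomized response estimates $\mathbb E_PA(h,x)$ for all $h$ at once.

**Definition.** A problem is *$(\Gamma,R,\alpha)$-splittable* if for every distribution $\pi$ there is an $A$ with $\|A\|\le\Gamma$ and
$$\operatorname{Var}_{x\sim\pi}\big(f(h,x)-A(h,x)\big)\le R\,(\Delta_\pi(h)+\alpha)\quad\text{for all }h.$$

**Theorem 1.** *Let $\alpha\ge N^{-1/2}$. Suppose some $\varepsilon$-semi-LDP protocol with $m$ public samples and $n$ users is $\alpha$-accurate. Then the problem is $(32\alpha\sqrt{NL},\ 768\alpha M,\ \alpha)$-splittable.*

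### 2.2 A Few-Round Algorithm from Any Split

Algorithm 1 maintains a set $G$ that contains an optimal hypothesis, together with a bound $\gamma_k$ on the excess risk of its members. Given risk estimates accurate to $\xi$, to *eliminate* means to keep the hypotheses whose estimate is within $2\xi$ of the smallest.

> **Algorithm 1: Split-and-Eliminate**
>
> **Input:** number of rounds $r$, public batch size $T$.
>
> 1. Set $G=\mathcal H$. Estimate all risks from $T$ public samples and eliminate.
> 2. For $k=1,\dots,r$:
>    - (a) Use $T$ new public samples to find $A$, with $\|A\|\le\Gamma$, such that $f-A$ has small second moment on $G$ (Lemma 10).
>    - (b) Collect one bit from each of a new batch of users, and estimate $\mathbb E_PA(h,x)$ for all $h\in G$ (Lemma 9).
>    - (c) Use $T$ new public samples to estimate $\mathbb E_P[f(h,x)-A(h,x)]$ for all $h\in G$.
>    - (d) Add the two estimates and eliminate.
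> 3. **Output:** any member of $G$.

**Theorem 2.** *Let the problem be $(\Gamma,R,\alpha)$-splittable with $1\le\Gamma\le R$. Let $1\le r\le L$, $T\ge Cd$ and $\tau=Rd/T$. Algorithm 1 is $\varepsilon$-semi-LDP. It uses $r$ rounds, $(2r+1)T$ public samples and $O(rd\,\Gamma^2/(\alpha\varepsilon)^2)$ users. With probability at least $1-\alpha$, its excess risk is*
$$O\Big(\alpha+\tau+\tau^{1-2^{-r}}(d/T)^{2^{-r-1}}\Big).$$

The two theorems answer Question 1 whenever $m\ge\sqrt N$.

**Corollary 3.** *Let $m\ge\sqrt N$ and $\alpha\ge N^{-1/2}$.*

1. *If accuracy $\alpha$ is achievable with $m$ public samples and $n$ users, the problem is $(\alpha'\sqrt N,\alpha'm,\alpha')$-splittable for some $\alpha'=O(\alpha\sqrt L)$.*
2. *If the problem is $(\alpha\sqrt N,\alpha m,\alpha)$-splittable, accuracy $O(\alpha)$ is achievable with $\widetilde O(dm)$ public samples and $\widetilde O(dn)$ users.*

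The choice $A=0$ discards the private data, and $A=f$ discards the public data. Up to the stated factors, every achievable gain from combining them comes from some intermediate $A$.

## 3. Optimal Trade-offs Between Public Data and Interaction for Arbitrary Losses

### 3.1 Simulating Any Protocol in Few Rounds

The following is our main result.

**Theorem 4.** *Let $\alpha\ge N^{-1/2}$. Suppose a problem has an $\alpha$-accurate $\varepsilon$-semi-LDP protocol with $m\ge0$ public samples, $n$ users and any number of rounds. Then for every $1\le r\le L$ it has an $r$-round $\varepsilon$-semi-LDP protocol whose excess risk is $O(\alpha)$ with probability at least $1-\alpha$. This protocol takes one bit from each of $O(rdLn)$ users, and its number of public samples is*
$$O\Big(r\,d\,M\cdot\max\big\{1,\ (\alpha^2M)^{-1/(2^{r+1}-1)}\big\}\Big).$$
*In particular:*

1. *If $m=0$, then $\widetilde O\big(d\,N^{2^r/(2^{r+1}-1)}\big)$ public samples suffice.*
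2. *If $r=\lceil\log_2L\rceil$, then $\widetilde O\big(d\,(m+\sqrt N)\big)$ public samples suffice.*

Part 2 says that the hierarchy of rounds collapses once $m\ge\sqrt N$. Up to factors $\widetilde O(d)$ in the sample sizes, no problem gains from more than $\log_2\log N+O(1)$ rounds. Nor does any problem gain from returning to a user. For problems with a promise on the distribution, both kinds of interaction can give exponential savings in the local model (Joseph et al., 2020).

### 3.2 The Exponents Are Optimal

**Theorem 5.** *Let $r\ge1$, $\bar n\ge2$, $J=r+1$ and $\ell=\ln(\bar nJ)$. There is a problem with a neutral distribution and $\ln|\mathcal H|=O(J^3\ell^2)$ such that:*

1. *For every $n\le\bar n$, an interactive $\varepsilon$-LDP protocol with $n$ users and no public data is $O(J^2\sqrt{\ell/N})$-accurate.*
2. *For every $m\ge1$ and every $r$-round $\varepsilon$-semi-LDP protocol with $m$ public samples and at most $\bar n$ users, there is a $P$ under which the excess risk is at least*
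$$\frac{c}{J^3\ell}\;m^{-(1-2^{-r-1})}$$
*with probability at least $1/2$.*

Take $\varepsilon$ constant and $\bar n=n^{100}$, so that the simulation may use far more users than the original. Up to logarithmic factors, it still needs $N^{2^r/(2^{r+1}-1)}$ public samples. With $\sqrt N\operatorname{polylog}N$ public samples it needs $(1-o(1))\log_2\log N$ rounds. With $N^{1/2-\Omega(1)}$ public samples, no polylogarithmic number of rounds suffices.

## 4. Unlabeled and Out-of-Distribution Public Data

For classification, one round is enough and public labels are unnecessary. We may even start from protocols that know the feature distribution exactly.

**Theorem 6.** *Let $\mathcal H$ be a possibly infinite class of binary classifiers of VC dimension $v\ge1$, with the zero-one loss, and let $\alpha\ge N^{-1/2}$. Suppose that for every finitely supported feature distribution there is an $\varepsilon$-LDP protocol with $n$ users that is $\alpha$-accurate for all $P$ with that marginal. These protocols may be fully interactive and improper.*

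*Then there is a single one-round $\varepsilon$-semi-LDP protocol, with $\widetilde O(vn)$ users and $\widetilde O(v\sqrt N)$ unlabeled public samples, that has the following guarantee. If the public samples come from $Q$ and the feature marginal of $P$ is at most $\kappa Q$, it outputs a member of $\mathcal H$ with excess risk $O(\kappa\alpha)$, with probability at least $1-\alpha$.*

The exponent $1/2$ is optimal here too. Thresholds on the line satisfy the hypothesis with $N=\widetilde O(\alpha^{-2})$, by binning at quantiles and using the binary tree mechanism. Yet they require $\Omega(1/\alpha)$ public samples even with a trusted curator (Alon et al., 2019).

For general losses, a public distribution that is only approximately right still gives logarithmically many rounds.

**Proposition 7.** *Let $\alpha\ge N^{-1/2}$, and suppose a problem has an $\alpha$-accurate $\varepsilon$-LDP protocol with $n$ users. Let the public samples come from any $Q$ with $0.99\,Q\le P\le1.01\,Q$. Then an $L$-round $\varepsilon$-semi-LDP protocol with $\widetilde O(dn)$ users and $\widetilde O(d\sqrt N)$ public samples has excess risk $O(\alpha)$ with probability at least $1-\alpha$.*

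## 5. Conclusion

Public data need not improve the worst-case error of locally private training. We showed that it does replace interaction, for arbitrary losses, and we found the optimal exponent for each number of rounds.

Several questions remain. Can $\sqrt N$ be lowered to $1/\alpha$ for problems whose rate is slower than $N^{-1/2}$? Does Proposition 7 hold for every bounded density ratio? When can an efficient protocol be simulated efficiently?

## References

- Alon, Bassily, Moran. Limits of private learning with access to public data. NeurIPS, 2019.
- Arjevani, Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- Beimel, Korolova, Nissim, Sheffet, Stemmer. The power of synergy in differential privacy. arXiv:1912.08951, 2019.
- Carmon, Livni, Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.
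- Chen, Rakhlin. Decision making in changing environments: robustness, query-based learning, and differential privacy. 2025.
- Dachman-Soled, Feldman, Tan, Wan, Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. SODA, 2015.
- Dagan, Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.
- Daniely, Feldman. Locally private learning without interaction requires separation. NeurIPS, 2019.
- Donoho, Liu. Geometrizing rates of convergence. Annals of Statistics, 1991.
- Duchi, Jordan, Wainwright. Local privacy and statistical minimax rates. FOCS, 2013.
- Edmonds, Nikolov, Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.
- Feldman. A general characterization of the statistical query complexity. COLT, 2017.
- Joseph, Mao, Neel, Roth. The role of interactivity in local differential privacy. FOCS, 2019.
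- Joseph, Mao, Roth. Exponential separations in local differential privacy. SODA, 2020.
- Lowy, Li, Huang, Razaviyayn. Optimal differentially private model training with public data. ICML, 2024.
- Nemirovski. On parallel complexity of nonsmooth convex optimization. Journal of Complexity, 1994.
- Perchet, Rigollet, Chassang, Snowberg. Batched bandit problems. Annals of Statistics, 2016.
- Rohde, Steinberger. Geometrizing rates of convergence under local differential privacy constraints. Annals of Statistics, 2020.
- Setlur, Thaker, Ullman. Lower bounds for public-private learning under distribution shift. AISTATS, 2026.
- Smith, Thakurta, Upadhyay. Is interaction necessary for distributed private learning? IEEE S&P, 2017.
- Ullah, Menart, Bassily, Guzmán, Arora. Public-data assisted private stochastic optimization: power and limitations. NeurIPS, 2024.
- Wang, Hu, Zhang, Gaboardi, Xu. Generalized linear models in non-interactive local differential privacy with public data. arXiv:1910.00482, 2019.

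# Appendix

## A. Related Work

**Learning with public data:** Lowy et al. (2024), Ullah et al. (2024) and Setlur et al. (2026) give settings where the naïve baselines are optimal. Alon et al. (2019) use public data to build a finite cover of a VC class. Their step begins our proof of Theorem 6. Beimel et al. (2019) exhibit particular tasks where a small curator and many local users are stronger together.

**Interaction in the local model:** Smith et al. (2017) asked whether convex learning needs interaction. Dagan and Feldman (2020) proved that it does. Public unlabeled data removes interaction for large-margin halfspaces (Daniely and Feldman, 2019), and for smooth generalized linear models with Gaussian or sub-Gaussian features (Wang et al., 2019). Theorem 4 assumes no such structure.

**Characterizations:** Edmonds et al. (2020) characterize non-interactive LDP query release and agnostic learning by the approximate $\gamma_2$ norm. Feldman (2017) and Chen and Rakhlin (2025) give general complexity measures for statistical query learning and interactive private learning. To our knowledge, these works do not address reducing rounds with public samples.

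**Ideas used here:**

- Lemma 8 belongs to the modulus-of-continuity method of Donoho and Liu (1991), developed for LDP by Rohde and Steinberger (2020).
- Joseph et al. (2019) use the product form (1) for fully interactive testing bounds.
- The step from agnostic hardness to $L_1$ approximation in Theorem 6 parallels Dachman-Soled et al. (2015).
- For convex losses, Carmon et al. (2023) exploit the small variance of the remainder above a tangent plane.
- Elimination with doubly exponential progress is familiar from batched bandits (Perchet et al., 2016).
- Our hard instance combines pointer chasing (Joseph et al., 2020) with chains in the style of Nemirovski (1994) and Arjevani and Shamir (2015).

## B. Proofs for Section 2

Let $\mathcal A_\Gamma=\{A:\|A\|\le\Gamma,\ |f-A|\le3\Gamma\}$. This set is compact and convex. Indeed, with $a_h(s)=\mu(s)c_h(s)$, the constraint $\sum_s a_h(s)^2/\mu(s)\le\Gamma^2$ defines a compact convex set of pairs $(\mu,a)$.

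We write $\langle\delta,g\rangle=\sum_x\delta(x)g(x)$ and $\|\delta\|_\mu^2=\mathbb E_{s\sim\mu}\langle\delta,s\rangle^2$.

### B.1 Every Accurate Protocol Splits the Loss

We state the key lemma generally enough to cover Section 4.

**Lemma 8.** *Let $\mathcal P$ be a compact convex set of distributions. Let $f$ extend to a set of outputs $\mathcal W\supseteq\mathcal H$, with values in $[0,1]$, and let some $P_0\in\mathcal P$ be neutral for $\mathcal W$. Suppose an $\varepsilon$-semi-LDP protocol with $m$ public samples, $n$ users and outputs in $\mathcal W$ is $\alpha$-accurate on $\mathcal P$, where $\alpha\ge N^{-1/2}$. Put $\Gamma=32\alpha\sqrt{NL}$.*

*Then for every $\pi\in\mathcal P$ there is an $A\in\mathcal A_\Gamma$ such that $V=f-A$ satisfies, for all $h\in\mathcal H$ and $P\in\mathcal P$,*
$$\mathbb E_\pi V(h,x)=F_\pi(h)-\inf_{\mathcal W}F_\pi+2\alpha,\tag{2}$$
$$\mathbb E_PV(h,x)\ge-64\,\alpha m\,\mathrm{KL}(P\|\pi).\tag{3}$$
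*The right side of (3) is zero when $m=0$.*

*Proof.* Fix $\pi$ and put $o=\inf_{\mathcal W}F_\pi$. For $t\in\{1,\tfrac12,\dots,2^{1-L}\}$, let $\pi_t=(1-t)P_0+t\pi$. The *reference run at scale $t$* executes the protocol with all records drawn from $\pi_t$.

**Step 1: a seminorm that depends only on $\pi$.** In a reference run with transcript $z$ and output $\hat w$, define
$$\varphi_i(x)=\frac1{e^\varepsilon-1}\left(\frac{q_i(z\mid x)}{\mathbb E_{x'\sim\pi_t}q_i(z\mid x')}-1\right).$$
By (1), $|\varphi_i|\le1$. Draw a random sign function as follows:

1. Choose $t$ uniformly and perform the reference run.
2. With equal probability, take either $f(\hat w,\cdot)$ or $\varphi_i$ for a uniform $i$.
3. Round each value to $\pm1$, preserving its mean.

Let $\mu$ be the resulting law. For $P\in\mathcal P$, put $\delta=P-\pi$ and $D=\sqrt{2L}\,\|\delta\|_\mu$. By Jensen's inequality, at every scale $t$,
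$$\frac1n\sum_i\mathbb E\langle\delta,\varphi_i\rangle^2\le D^2,\qquad \mathbb E\langle\delta,f(\hat w,\cdot)\rangle^2\le D^2.\tag{4}$$

**Step 2: the seminorm controls the protocol.** Let $P_t=(1-t)P_0+tP$. Draw the private records from $P_t$, keeping the public ones from $\pi_t$. By (1), the likelihood ratio of this run to the reference run is $\prod_i(1+u_i)$, where
$$u_i=t(e^\varepsilon-1)\langle\delta,\varphi_i\rangle.$$

The factor $1+u_i$ is itself the likelihood ratio of the run in which only user $i$ switches to $P_t$. Hence $\mathbb Eu_i=0$ in the reference run, and $1+u_i\ge e^{-1}$. On this range, $u-\ln(1+u)\le u^2$. So the KL divergence of the reference run from the new run is
$$\sum_i\mathbb E\,[u_i-\ln(1+u_i)]\le n(e^\varepsilon-1)^2t^2D^2\le3Nt^2D^2.$$

Now switch the public records to $P_t$ as well. By convexity of KL, this second change has divergence at most $mt\,\mathrm{KL}(P\|\pi)$.

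**Step 3: the optimal risk cannot drop unnoticed.** We claim that for all $P\in\mathcal P$,
$$o-F_P^*\le2\alpha+64\,\alpha m\,\mathrm{KL}(P\|\pi)+\Gamma\|P-\pi\|_\mu.\tag{5}$$
Let $U=1+32m\,\mathrm{KL}(P\|\pi)+10\sqrt N D$. Since $\alpha\sqrt N\ge1$ and $22\sqrt2\le32$, it suffices to show that $o-F_P^*\le2\alpha U+2D$.

This is trivial if $U\ge1/\alpha$. Otherwise there is a scale $t$ with $U\le1/t<2U$. Both divergences in Step 2 are then at most $1/32$. By Pinsker's inequality, the reference run is within total variation $1/4$ of the run with all records from $P_t$.

Neutrality gives $F_{P_t}(w)-F_{P_t}^*=t(F_P(w)-F_P^*)$. The protocol is accurate on $P_t\in\mathcal P$. So in the reference run,
$$F_P(\hat w)\le F_P^*+\alpha/t$$
with probability at least $1/2$. By (4) and Markov's inequality, $|F_P(\hat w)-F_\pi(\hat w)|\le2D$ with probability at least $3/4$. Some $\hat w$ satisfies both, and therefore
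$$o\le F_\pi(\hat w)\le F_P^*+2\alpha U+2D.$$
This proves (5).

**Step 4: duality.** Fix $h$, and consider
$$F_P(h)+64\,\alpha m\,\mathrm{KL}(P\|\pi)-\mathbb E_{s\sim\mu}\big[c(s)\langle P-\pi,s\rangle\big].$$
Let $c$ range over $\mathbb E_\mu c^2\le\Gamma^2$. Let $P$ range over the compact convex subset of $\mathcal P$ on which the KL term is finite. The expression is continuous, convex in $P$ and affine in $c$.

By (5), its maximum over $c$ is at least $o-2\alpha$ for each $P$. By the minimax theorem, a single $c_h$ achieves this for all $P$. Set
$$A(h,x)=o-2\alpha+\mathbb E_{s\sim\mu}\big[c_h(s)\,(s(x)-\langle\pi,s\rangle)\big].$$
Then (2) is immediate, and (3) restates the property of $c_h$. Finally, $\|A\|\le\Gamma$ and $|f-A|\le2+2\Gamma\le3\Gamma$. ∎

**Proof of Theorem 1.** Apply Lemma 8 with $\mathcal W=\mathcal H$ and $\mathcal P$ the set of all distributions. Fix $h$. Under $\pi$, the function $V=V(h,\cdot)$ has mean $\bar v=\Delta_\pi(h)+2\alpha$. Call its variance $\sigma^2$.

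Put $\eta=1/(6\Gamma+128\alpha m)$ and $P=(1-\eta(V-\bar v))\pi$. This is a distribution, because $|V-\bar v|\le6\Gamma$. Also $\mathrm{KL}(P\|\pi)\le\chi^2(P\|\pi)=\eta^2\sigma^2$. So (3) gives
$$\bar v-\eta\sigma^2\ge-64\alpha m\,\eta^2\sigma^2\ge-\eta\sigma^2/2.$$
Hence
$$\sigma^2\le2\bar v/\eta\le(24\Gamma+512\alpha m)(\Delta_\pi(h)+\alpha)\le768\alpha M(\Delta_\pi(h)+\alpha).\qquad∎$$

### B.2 A Few-Round Algorithm from Any Split

We use the standard median-of-means bound. From $T\ge Cd$ i.i.d. samples of variance $\sigma^2$, it estimates the mean to within $C\sigma\sqrt{d/T}$, except with probability $e^{-d}$.

**Lemma 9.** *Let $\|A\|\le\Gamma$ with $\Gamma\ge1$. One $\varepsilon$-LDP bit from each of $O(d\,\Gamma^2/(\alpha\varepsilon)^2)$ users, in a single round, suffices to estimate every $\mathbb E_PA(h,x)$ to within $\alpha$. The failure probability is at most $|\mathcal H|e^{-d}$.*

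*Proof.* The server draws $s_i\sim\mu$. User $i$ applies randomized response to $s_i(x_i)$ and sends the result $z_i$. The variable $b_h+c_h(s_i)z_i/\tanh(\varepsilon/2)$ has mean $\mathbb E_PA(h,x)$ and variance at most $5\Gamma^2/\varepsilon^2$. Apply median-of-means for each $h$. ∎

The next lemma finds a good $A$ with a sample size that does not depend on the complexity of the set of candidates.

**Lemma 10.** *Let $\mathcal A$ be a compact convex set, $\mathcal P$ a compact convex set of distributions, and $G\subseteq\mathcal H$. Let $g(A,h,x)\in[0,B]$ be continuous and convex in $A$. Suppose every $\pi\in\mathcal P$ has some $A\in\mathcal A$ with $\max_{h\in G}\mathbb E_\pi g(A,h,x)\le y$.*

*Then from $T$ samples of an unknown $P\in\mathcal P$ one can compute $\bar A\in\mathcal A$ with*
$$\max_{h\in G}\mathbb E_P\,g(\bar A,h,x)\le3y+4Bd/T,$$
*except with probability $2|\mathcal H|e^{-d}$.*

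*Proof.* Read the samples $x_1,\dots,x_T$ in order. Put $S_t(h)=\sum_{i\le t}g(A_i,h,x_i)/B$. Before reading $x_t$, let $\omega_t(h)\propto e^{S_{t-1}(h)}$ on $G$. By the minimax theorem, we can choose $A_t$ so that
$$\mathbb E_{h\sim\omega_t}\mathbb E_{x\sim\pi}\,g(A_t,h,x)\le y\quad\text{for all }\pi\in\mathcal P.$$

On $[0,1]$ we have $e^u\le1+(e-1)u$. Hence
$$\mathbb E\sum_{h\in G}e^{S_T(h)}\le|G|\,e^{(e-1)Ty/B}.$$
By Markov's inequality, $\max_hS_T(h)\le(e-1)Ty/B+d$, except with probability $|G|e^{-d}$.

Let $\bar S(h)=\sum_{t\le T}\mathbb E_{x\sim P}\,g(A_t,h,x)/B$. On $[0,1]$ we also have $e^{-u}\le1-(1-1/e)u$. Conditioning one step at a time gives
$$\mathbb E\exp\big((1-1/e)\bar S(h)-S_T(h)\big)\le1.$$
So $(1-1/e)\bar S(h)\le S_T(h)+d$ for all $h$, except with probability $|G|e^{-d}$.

Together, these bounds give $B\bar S(h)/T\le3y+4Bd/T$. Output $\bar A=\frac1T\sum_tA_t$ and use convexity. ∎

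**Proof of Theorem 2.**

**Privacy:** Each user sends a single randomized response.

**Excess risk:** Elimination with $\xi$-accurate estimates retains an optimal hypothesis. It leaves only hypotheses with excess risk at most $4\xi$. So step 1 gives $\gamma_0=O(\sqrt{d/T})$.

In round $k$, let
$$\mathcal P_k=\{\pi:\Delta_\pi(h)\le\gamma_{k-1}\text{ for all }h\in G\}.$$
This set is compact and convex, since $\Delta_\pi(h)$ is a maximum of linear functions of $\pi$. It contains $P$ if the earlier steps succeeded.

For $\pi\in\mathcal P_k$, take the $A$ given by splittability. Choose its offsets so that $f-A$ has mean zero under $\pi$ for each $h$. Then $|f-A|\le1+2\Gamma$, so $A\in\mathcal A_\Gamma$.

Apply Lemma 10 with $g=(f-A)^2$, $B=9\Gamma^2$ and $y=R(\gamma_{k-1}+\alpha)$. Step (a) then finds an $A$ with
$$\mathbb E_P(f-A)^2\le3R(\gamma_{k-1}+\alpha)+36R^2d/T\quad\text{on }G.$$
Step (b) has error at most $\alpha$, by Lemma 9. By median-of-means, step (c) has error $O\big(\sqrt{\tau(\gamma_{k-1}+\alpha)}+\tau\big)$. We may therefore take
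$$\gamma_k=C_1\big(\sqrt{\tau\gamma_{k-1}}+\tau+\alpha\big).$$

Let $y_k=\tau^{1-2^{-k}}(d/T)^{2^{-k-1}}$, so that $y_0=\sqrt{d/T}$ and $y_k=\sqrt{\tau y_{k-1}}$. Choose a constant $C_2$ with $\gamma_0\le C_2y_0$ and $C_1(2\sqrt{C_2}+1)\le C_2$. Induction gives $\gamma_k\le C_2(\alpha+\tau+y_k)$.

The total failure probability is at most $(4L+2)|\mathcal H|e^{-d}\le\alpha$. ∎

**Proof of Corollary 3.** Part 1 follows from Theorem 1, since $M\le2m\sqrt L$. For part 2, use Theorem 2 with $T=\lceil Cdm\rceil$ and $r=\lceil\log_2L\rceil$. Then $\tau=O(\alpha)$ and $\alpha^{-2^{-r}}\le2$. ∎

## C. Proofs for Section 3

### C.1 Simulating Any Protocol in Few Rounds

**Proof of Theorem 4.** By Theorem 1, we may apply Theorem 2 with $\Gamma=32\alpha\sqrt{NL}$ and $R=768\alpha M$. The number of users is then $O(rdLn)$.

Put $\vartheta=1/(2^{r+1}-1)$, $\rho=\max\{1,(\alpha^2M)^{-\vartheta}\}$ and $T=\lceil CdM\rho\rceil$. Then $\tau=O(\alpha/\rho)$. With $s=2^{-r}$,
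$$\tau^{1-s}(d/T)^{s/2}=O\Big(\alpha\,\rho^{-(1-s/2)}(\alpha^2M)^{-s/2}\Big)=O(\alpha),$$
because $\vartheta(1-s/2)=s/2$. This proves the general bound.

If $m=0$, then $\alpha^{-2}\le N$ gives $M\rho\le\sqrt L\,N^{(1+\vartheta)/2}$. Part 1 follows, since $(1+\vartheta)/2=2^r/(2^{r+1}-1)$.

If $2^r\ge L$, then $\alpha^2M\ge\alpha$ gives $\rho\le\alpha^{-1/L}\le2$. This proves part 2. ∎

### C.2 The Exponents Are Optimal

**Proof of Theorem 5.**

**The problem:** Put $K=64\bar n^2J^2$, $\eta=1/(8J)$ and $k=\lceil4\eta^{-2}\ln K\rceil=O(J^2\ell)$. By Hoeffding's inequality and a union bound, there are codewords $c_1,\dots,c_K\in\{\pm k^{-1/2}\}^k$ with $|\langle c_u,c_v\rangle|\le\eta$ for $u\ne v$.

A parameter $w=(w_0,\dots,w_r)$ lies in a product of $J$ unit balls of $\mathbb R^k$. A record is either blank or a triple $(j,\lambda,y)$. Here $j\in\{0,\dots,r\}$ is its *level*, $\lambda\in\{1/4,\,1-2\eta\}$, and $y$ is a table with rows $y_1,\dots,y_K\in\{\pm k^{-1/2}\}^k$. Define
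$$g(w,x)=\begin{cases}0&x\text{ blank},\\ -\lambda\langle w_0,y_1\rangle&j=0,\\ \max_v\big\{\langle w_{j-1},c_v\rangle-\lambda\langle w_j,y_v\rangle\big\}&j\ge1,\end{cases}$$
and let $f=(g+2)/4$. The blank record is neutral. Let $\mathcal H$ be a $1/\bar n$-net of the parameter set that contains all tuples of codewords. Then $\ln|\mathcal H|=O(Jk\ell)$.

**Upper bound:** The loss is convex and $1$-Lipschitz, on a set of diameter $2\sqrt J$ in dimension $Jk$. Locally private SGD has expected excess risk $O(\text{diameter}\cdot\sqrt{\text{dimension}/N})$ for such losses (Duchi et al., 2013; see also Lowy et al., 2024). Rounding to $\mathcal H$ and applying Markov's inequality proves part 1.

**The hard distributions:** Put $\zeta=1/(32mkJ)$ and $p_0=1/J$. For $j=0,\dots,r$, define
$$(\lambda_j,\beta_j)=\begin{cases}(1/4,\ \sqrt{\zeta/p_j})&p_j>\zeta,\\(1-2\eta,\ 1)&p_j\le\zeta,\end{cases}\qquad p_{j+1}=\lambda_j\beta_jp_j.$$
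In both cases $p_j\beta_j^2\le\zeta$.

Up to and including the first index with $p_j\le\zeta$, we have $p_j=(\zeta/16)(16p_0/\zeta)^{2^{-j}}$. This expression decreases in $j$. The remaining steps multiply $p_j$ by at least $(1-2\eta)^J\ge3/4$. Therefore
$$p_J\ge\frac34\cdot\frac{\zeta}{16}\,m^{2^{-J}}\ge\frac{c}{J^3\ell}\,m^{-(1-2^{-J})}.\tag{6}$$

Let $\nu_{j,u}$ be the law of $c_u$ after each sign is flipped independently with probability $(1-\beta_j)/2$. Its mean is $\beta_jc_u$. Let $\bar\nu_j$ be its average over $u$.

Draw pointers $\theta_0,\dots,\theta_r$ independently and uniformly from $[K]$, and put $\theta_{-1}=1$. Under $P_\theta$, a record has level $j$ with probability $p_j$, and is otherwise blank. A level-$j$ record has $\lambda=\lambda_j$ and independent rows. Row $\theta_{j-1}$ has law $\nu_{j,\theta_j}$, and every other row has law $\bar\nu_j$. The *null* distribution $\bar P$ is the same, except that all rows have law $\bar\nu_j$.

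**Accuracy requires the last pointer:** Bound each maximum from below by its term $v=\theta_{j-1}$. Since $p_{j+1}=\lambda_j\beta_jp_j$, the sum telescopes to
$$\mathbb E_{P_\theta}\,g(w,x)\ge-p_J\langle w_r,c_{\theta_r}\rangle.$$
Equality holds at $w=(c_{\theta_0},\dots,c_{\theta_r})$, because there the chosen term is the largest:

- If $\lambda_j=1/4$, it is at least $3/4$, and the others are at most $\eta+1/4$.
- Otherwise all rows are codewords. It equals $2\eta$, and the others are at most $2\eta$.

So the excess risk of $w$ under $f$ is at least $p_J/8$, unless $\langle w_r,c_{\theta_r}\rangle\ge1/2$.

Suppose $s$ codewords each have inner product at least $1/2$ with one vector in the unit ball. Summing them gives $s/2\le\sqrt{s+\eta s^2}$, so $s\le8$. An output independent of $\theta_r$ thus has $\langle w_r,c_{\theta_r}\rangle\ge1/2$ with probability at most $8/K\le1/8$.

By (6), it remains to find an execution, within total variation $1/4$ of the real one, whose output is independent of $\theta_r$. We compare joint laws of $\theta$, the public samples and the transcript.

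**An ideal execution:** Condition on the server's coins and on the users' levels. Both are independent of $\theta$. Let $q_{i,t}$ be user $i$'s factor in (1) through round $t$. Given $\theta$, the public samples and the earlier rounds, the messages in round $t$ are independent. A user whose record has law $\Lambda$ sends $z$ with probability
$$\frac{\mathbb E_{x\sim\Lambda}\,q_{i,t}(z\mid x)}{\sum_{z'}\mathbb E_{x\sim\Lambda}\,q_{i,t}(z'\mid x)},\tag{7}$$
where the earlier messages are suppressed from the notation.

The ideal execution makes two changes:

- The public samples come from $\bar P$.
- In round $t\in\{1,\dots,r\}$, users of level $j\ge t$ use (7) with the null law of their level.

Pure privacy ensures that (7) is always well defined. In this execution, everything before round $t$ is generated from $\theta_0,\dots,\theta_{t-2}$ alone. In particular, the final output is independent of $\theta_r$.

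**Cost of changing the public samples:** The average $\bar\nu_j$ minimizes $\mathbb E_u\mathrm{KL}(\nu_{j,u}\|\cdot)$. Comparing it with the uniform distribution gives $\mathbb E_u\mathrm{KL}(\nu_{j,u}\|\bar\nu_j)\le k\beta_j^2$. Thus
$$\mathbb E_\theta\,\mathrm{KL}(P_\theta^m\|\bar P^m)\le mk\sum_jp_j\beta_j^2\le1/32.$$
By Pinsker's inequality, this change costs at most $1/8$.

**Cost of changing one message:** Fix a round $t$, an ideal history, and a user $i$ of level $j\ge t$. Given this history, $(v,u)=(\theta_{j-1},\theta_j)$ is uniform on $[K]^2$.

Let $a(z)$ and $b(z)$ be the numerators of (7) under the true and null laws. Under the null law, put
$$\psi_v(y_v)=\mathbb E[q_{i,t}(z\mid x)\mid y_v]-b(z).$$
The rows are independent, so these functions are orthogonal projections of $q_{i,t}-b(z)$ onto mutually orthogonal subspaces. Hence
$$\sum_v\mathbb E\psi_v^2\le\operatorname{Var}q_{i,t}(z\mid x)\le b(z)^2,$$
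where the last inequality uses (1) and $\varepsilon\le1$.

We have $a(z)-b(z)=\mathbb E_{\nu_{j,u}}\psi_v$. By Jensen's inequality,
$$\mathbb E_{v,u}\big(a(z)-b(z)\big)^2\le b(z)^2/K.$$
The total variation between the two message laws is at most $\sum_z|a(z)-b(z)|/\sum_zb(z)$. Its expectation is therefore at most $K^{-1/2}$.

By the chain inequality for total variation, with histories drawn from the ideal execution, the total cost is at most $1/8+\bar nr/\sqrt K\le1/4$. Averaging over $\theta$ proves part 2. ∎

## D. Proofs for Section 4

**Proof of Theorem 6.**

**Reduction to a finite problem:** Draw $O(vL/\alpha)$ unlabeled samples. Let $\mathcal H_0$ contain one hypothesis for each labeling of them that $\mathcal H$ realizes. By Sauer's lemma, $\ln|\mathcal H_0|=O(vL)$.

By the VC net theorem, with probability at least $1-\alpha/2$, every $h\in\mathcal H$ agrees with a member of $\mathcal H_0$ outside a set of $Q$-mass $\alpha$ (Alon et al., 2019). Restricting to $\mathcal H_0$ therefore costs at most $\kappa\alpha$.

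Replace each feature by a fixed representative with the same labels under $\mathcal H_0$. This makes the domain finite. It preserves the risks on $\mathcal H_0$ and the bound $\kappa$. From now on, $d=O(vL)$ refers to $\mathcal H_0$.

**All hypotheses are approximable:** Write records as $(u,y)$ with $y\in\{\pm1\}$. Given any feature distribution $Q'$, let $\pi$ be $Q'$ with uniformly random labels. Every predictor has risk $1/2$ under $\pi$.

Apply Lemma 8 with $m=0$, $P_0=\pi$, and $\mathcal P$ the distributions with marginal $Q'$. We obtain $\mathbb E_\pi V=2\alpha$, and $\mathbb E_{P'}V\ge0$ for every $P'\in\mathcal P$. Define
$$A'(h,u,y)=\tfrac12\big(A(h,u,y)+1-A(h,u,-y)\big).$$
Since $f(h,u,y)+f(h,u,-y)=1$,
$$(f-A')(h,u,y)=\tfrac12\big(V(h,u,y)-V(h,u,-y)\big),$$
and $A'\in\mathcal A_\Gamma$.

Fix $h$, and let $P'$ give each $u$ the label that minimizes $V(h,u,\cdot)$. Then
$$0\le\mathbb E_{P'}V=2\alpha-\mathbb E_\pi|f-A'|.$$
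So $\mathbb E_\pi|f-A'|\le2\alpha$ for every $h\in\mathcal H_0$.

**The protocol:** Attach random labels to $T=\lceil\Gamma d/\alpha\rceil=O(d\sqrt{NL})$ further public samples, and call their law $\pi_Q$. Apply Lemma 10 with $g=|f-A|$, $B=3\Gamma$, $y=2\alpha$, and the set of all distributions with uniformly random labels. It returns an $\bar A$ with
$$\mathbb E_{\pi_Q}|f-\bar A|\le18\alpha\quad\text{for every }h\in\mathcal H_0.$$

Since $P\le2\kappa\pi_Q$, we get $|F_P(h)-\mathbb E_P\bar A(h,x)|\le36\kappa\alpha$. Estimate all the values $\mathbb E_P\bar A(h,x)$ in one round by Lemma 9, using $O(dLn)$ users. Output the hypothesis with the smallest estimate. Its excess risk is at most
$$\kappa\alpha+2(36\kappa+1)\alpha\le75\kappa\alpha.$$
The failure probability is at most $\alpha/2+3|\mathcal H_0|e^{-d}\le\alpha$. ∎

**Proof of Proposition 7.** When $m=0$, applying (3) to point masses shows that the $A$ of Lemma 8 satisfies $A\le f$. Run step 2 of Algorithm 1 for $L$ rounds, with candidates $\{A\in\mathcal A_\Gamma:A\le f\}$. Start from $G=\mathcal H$ and $\gamma_0=1$, and take $T=\lceil C\Gamma d/\alpha\rceil$.

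In round $k$, consider the distributions $\pi$ with $\pi\le2P'$ for some $P'\in\mathcal P_k$. They form a compact convex set that contains $Q$. For such a $\pi$, Lemma 8 applied at $P'$ gives an $A$ with
$$\mathbb E_\pi(f-A)\le2(\gamma_{k-1}+2\alpha)\quad\text{on }G.$$
So Lemma 10, with $g=f-A$ and $B=3\Gamma$, finds an $A$ with $\mathbb E_Q(f-A)\le6\gamma_{k-1}+24\alpha$ on $G$.

Since $0\le f-A\le3\Gamma$, the distribution shift biases step (c) by at most $0.06\gamma_{k-1}+\alpha$. Its sampling error is
$$O\Big(\sqrt{\Gamma(\gamma_{k-1}+\alpha)\,d/T}\Big)\le0.06\gamma_{k-1}+O(\alpha).$$
We may therefore take $\gamma_k=\gamma_{k-1}/2+O(\alpha)$, which gives $\gamma_L=O(\alpha)$. The failure probability is bounded as in Theorem 2. ∎

## E. Limitations

- The simulations are information-theoretic and need not be computationally efficient.
- They apply to pure privacy and to learners that are accurate for all distributions, or for all labelings in Theorem 6.
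- The neutrality assumption and the condition $\alpha\ge N^{-1/2}$ exclude fast-rate settings such as strongly convex losses.
- We do not claim that the dependence on $d$ is optimal. For parametric classes, $d$ is roughly the number of parameters.
- If $\alpha\ge N^{-1/4}$, the public budget of Theorem 4 already suffices to learn without private data. Theorem 6 and Proposition 7 remain informative in that range.
- Theorem 5 proves optimality of the exponents in $N$, for simulating protocols with $m=0$. It does not establish the optimal joint dependence on $m$, $N$ and $\alpha$.
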